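\documentclass[a4paper, reqno, 10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp rates of convergence for Lipschitz continuous control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much value a discounted optimal control problem loses when its controls are required to be $L$-Lipschitz, as they are in Hamilton--Jacobi based $Q$-learning. Cho and Kim obtained the rate $L^{-\min\{\sigma,\beta,1\}/2}$, up to logarithms, when the data decay like $|a|^{-\sigma}$ in the action and an optimal control has smoothness $\beta$ in $L^2$. We show that either assumption suffices alone. Under second-order bounds in the state, smoothness gives $L^{-2/(3-2\beta)}$ for $\beta\le 1/2$ and $L^{-1}$ for larger $\beta$. Decay gives $L^{-\min\{\sigma,2/3\}}$, with an extra factor $(\log L)^{1/3}$ exactly when $\sigma=2/3$. We also find the rates for merely Lipschitz data. Examples show that every rate is optimal, including the logarithm.
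\end{abstract}

\maketitle

\section{Introduction}

In continuous time a single action has no effect on the return, so the $Q$-function of reinforcement learning collapses to the classical value function $Q(x)$. Kim, Shin and Yang \cite{KSY} restored the dependence on the action by admitting only $L$-Lipschitz controls, and built a deep $Q$-learning algorithm on the resulting value function $Q^L(x,a)$. The price of the constraint is the gap $Q-Q^L$. Approximation by Lipschitz controls was studied earlier for differential games by Barron, Evans and Jensen \cite{BEJ}. For the present problem, with actions in all of $\R^m$, Cho and Kim \cite{CK} proved that $Q^L\to Q$ locally uniformly. Their Theorem 4.9 gives the rate
\begin{equation}\label{eq:CK}
Q(x)-Q^L(x,a)=O\Big(\frac{\log L}{L^{\sigma/2}}+\Big(\frac{\log L}{\sqrt L}\Big)^{\beta}+\frac1{\sqrt L}\Big).
\end{equation}
It assumes that the dynamics and the reward are $O(|a|^{-\sigma})$, and that an optimal control differs in $L^2$ from its mollification at scale $\varepsilon$ by $O(\varepsilon^\beta)$. That control comes from their Proposition 4.4, which requires second-order bounds in the state and a unique maximizer in the Hamiltonian. We know of no other rate for this problem in the literature. The limit $L\to\infty$ is a singular perturbation, but the rates of Cannarsa and Mendico \cite{CM} concern smooth Hamiltonians that are coercive in both momenta, while ours is affine in $D_xQ^L$. The rates for total variation penalties in \cite{CGPT} rely on controllability and on the structure of the optimal control.

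In this paper we find the exact order of the gap. Either of the two assumptions behind \eqref{eq:CK} is enough by itself, and uniqueness of the maximizer is never needed. With $\bar\beta:=\min\{\beta,1/2\}$, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & Lipschitz data & second-order bounds in $x$\\ \hline
decay only, $\sigma\ne2/3$ & $L^{-\min\{\sigma,1/2\}}$ & $L^{-\min\{\sigma,2/3\}}$\\
decay only, $\sigma=2/3$ & $L^{-1/2}$ & $L^{-2/3}(\log L)^{1/3}$\\
regular optimal control only & $L^{-1/(2-2\bar\beta)}$ & $L^{-2/(3-2\bar\beta)}$\\ \hline
\end{tabular}
\end{center}
Every entry is optimal. The first two rows are uniform in $x$ and hold even if no optimal control exists. The last entry remains optimal when all the numbered assumptions of \cite{CK} are imposed together. Thus the exponent in \eqref{eq:CK}, which is at most $1/2$, is replaced by the sharp exponent $2/(3-2\bar\beta)\in(2/3,1]$.

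Instead of mollifying a control, we change the speed at which it is run, until only a few of its values remain. Several ingredients have a history. Variations by time changes are used in the second-order theory of \cite{AG,AB}. The matrix of bounded variation in Lemma~\ref{lem:quad} is a device from singular linear-quadratic control \cite{Mol,CA}. The rounding in Lemma~\ref{lem:sample} is the linear dependence method of B\'ar\'any and Grinberg \cite{BG}, and our fees are switching costs as in \cite{CDE}. The balance that produces the exponent $2/3$ is familiar from M\"uller's work on microstructure \cite{Mu}.

\subsection*{Organization of paper}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:time} estimates the effect of time changes. The rates are proved in Section~\ref{sec:rate} and shown to be optimal in Section~\ref{sec:sharp}. Section~\ref{sec:dis} comments on the hypotheses. One technical lemma is left to the appendix.

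\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $s_+:=\max\{s,0\}$, and $\|Z\|_\gamma^2:=\int_0^\infty e^{-\gamma t}|Z(t)|^2dt$.
\item $\mathcal V$ is the space of bounded measurable functions $v:[0,\infty)\to\R$ with bounded support.
\item $\eta$ is the standard even mollifier on $[-1,1]$, with integral one, and $\eta^\varepsilon(t):=\varepsilon^{-1}\eta(t/\varepsilon)$.
\item $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $\gamma$ and the constants in the assumptions in force.
\end{itemize}

\section{Setup and Preliminaries}\label{sec:pre}

Let $f:\R^n\times\R^m\to\R^n$, $r:\R^n\times\R^m\to\R$ and $\gamma>0$. A control is a Borel function $u:[0,\infty)\to\R^m$. For a fixed initial state $x$, its return is
\[
J(u):=\int_0^\infty e^{-\gamma t}r(x(t),u(t))\,dt,\qquad x'(t)=f(x(t),u(t)),\quad x(0)=x.
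\]
The two value functions are
\[
Q(x):=\sup_uJ(u),\qquad Q^L(x,a):=\sup\{J(u):u\text{ is $L$-Lipschitz},\ u(0)=a\}.
\]
Clearly $Q^L\le Q$, and $Q^L$ is nondecreasing in $L$.

\begin{assumption}\label{ass:lip}
The functions $f$ and $r$ are bounded and Lipschitz. We write $\lambda$ for the Lipschitz constant of $f$ in the variable $x$ alone.
\end{assumption}

\begin{assumption}\label{ass:second}
For all $x,z\in\R^n$ and $a\in\R^m$,
\[
|f(x+z,a)-2f(x,a)+f(x-z,a)|\le C|z|^2,\qquad r(x+z,a)-2r(x,a)+r(x-z,a)\ge-C|z|^2.
\]
\end{assumption}

We say that the problem has \emph{order $\kappa=1$} if Assumption~\ref{ass:lip} holds and $\gamma>\lambda$. It has \emph{order $\kappa=2$} if both assumptions hold and $\gamma>2\lambda$. From now on the problem has order $\kappa\in\{1,2\}$. The condition $\gamma\ge\|f\|_{\mathrm{Lip}}+1$ of \cite[Theorem 4.9]{CK} gives order one, and the hypotheses of \cite[Proposition 4.4]{CK} give order two.

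We record two elementary estimates; for the second, compare \cite[Lemma 3.1]{CK}. Put
\[
D(a,b):=\sup_z\big(|f(z,a)-f(z,b)|+|r(z,a)-r(z,b)|\big)\le C\min\{1,|a-b|\}.
\]

\begin{lemma}\label{lem:basic}
For all controls $u,b$ and all $(x,a)$,
\[
|J(u)-J(b)|\le C\int_0^\infty e^{-\gamma t}D(u(t),b(t))\,dt,\qquad Q^L(x,a)\ge Q^L(x,0)-\frac{C|a|}L.
\]
\end{lemma}

\begin{proof}
By Gronwall's inequality, the two trajectories differ at time $t$ by at most $\int_0^te^{\lambda(t-s)}D(u(s),b(s))\,ds$. The first estimate follows from Fubini's theorem and $\gamma>\lambda$. Similarly, $Q^L$ is Lipschitz in $x$ uniformly in $L$. For the second estimate, move the action from $a$ to $0$ in time $s=|a|/L$. This gives $Q^L(x,a)\ge-Cs+e^{-\gamma s}Q^L(z,0)$ with $|z-x|\le Cs$.
\end{proof}

Every control is a limit of step controls in measure on bounded intervals. Hence $Q(x)$ is also the supremum of $J$ over step controls with finitely many pieces.

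\section{Some quantitative properties of time changes}\label{sec:time}

The aim of this section is to show that if no time change improves a control, then suitably balanced time changes lose very little.

\subsection{A quadratic inequality}
The first lemma turns a one-sided bound into a two-sided one. We will need the fact that its constant does not depend on $V$.

\begin{lemma}\label{lem:quad}
Let $V:[0,\infty)\to\R^d$ be bounded and measurable, and let $B$ be a $d\times d$ matrix of norm at most one. For $v\in\mathcal V$ put
\[
Z_v(t):=\int_0^tvV\,ds,\qquad S(v):=\int_0^\infty e^{-\gamma t}Z_v\cdot BZ_v'\,dt.
\]
If $S(v)\le C_0\|Z_v\|_\gamma^2$ for all $v\in\mathcal V$, then $|S(v)|\le C\sup_t|Z_v(t)|^2$ for all $v\in\mathcal V$, where $C$ depends only on $C_0$, $\gamma$ and $d$.
\end{lemma}

\begin{proof}
Let $C_1:=C_0+1$ and
\[
W(t,\zeta):=\sup_{v\in\mathcal V}\int_t^\infty e^{-\gamma s}\big(Z\cdot BZ'-C_1|Z|^2\big)ds,\qquad Z(s):=\zeta+\int_t^svV.
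\]
Taking $v=0$ on an initial interval, or everywhere, shows that $W(t,\zeta)+\gamma^{-1}C_1e^{-\gamma t}|\zeta|^2$ is nonincreasing in $t$ and nonnegative. For $t=0$ we have $Z=\zeta+Z_v$. Integrating the term $\zeta\cdot BZ_v'$ by parts and using the hypothesis, we get
\[
W(0,\zeta)\le\sup_v\int_0^\infty e^{-\gamma s}\big(C_0|Z_v|^2+\gamma|\zeta||Z_v|-C_1|\zeta+Z_v|^2\big)ds\le C|\zeta|^2.
\]
Thus $|W(t,\zeta)|\le C|\zeta|^2$. The integral defining $W$ is a quadratic form in $(\zeta,v)$, and $(v_1,v_2)\mapsto(v_1+v_2,v_1-v_2)$ is a bijection of $\mathcal V^2$. So $W(t,\cdot)$ satisfies the parallelogram law, and $W(t,\zeta)=\zeta\cdot W(t)\zeta$ for a symmetric matrix $W(t)$. By the monotonicity above, the supremum norm and the total variation of $W(\cdot)$ are at most $C$.

Almost every $t$ is both a Lebesgue point of $V$ and a continuity point of $W$. At such a point fix $\alpha\in\R$, use $v=\alpha/\varepsilon$ on $[t,t+\varepsilon]$, optimize afterwards, and let $\varepsilon\to0$. With $V$ and $W$ evaluated at $t$, this gives
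\[
\zeta\cdot W\zeta\ge e^{-\gamma t}\Big(\alpha\,\zeta\cdot BV+\frac{\alpha^2}2V\cdot BV\Big)+(\zeta+\alpha V)\cdot W(\zeta+\alpha V).
\]
The term linear in $\alpha$ must vanish for every $\zeta$, so $e^{-\gamma t}BV=-2WV$ almost everywhere. Therefore
\[
S(v)=-\int_0^\infty\operatorname{tr}\big(W\,(Z_vZ_v^{\mathsf T})'\big)\,dt,
\]
and an integration by parts finishes the proof.
\end{proof}

\subsection{Error bounds for time changes}
Fix a control $u$ with trajectory $x(\cdot)$, and write
\[
\bar f(t):=f(x(t),u(t)),\qquad\bar r(t):=r(x(t),u(t)),\qquad f^*(t):=\sup_z|f(z,u(t))|.
\]
A \emph{speed} is a function $\theta=1+v\ge0$ with $v\in\mathcal V$. It defines a clock $\tau(t):=\int_0^t\theta$ and a control $u^\theta(s):=u(\inf\{t:\tau(t)>s\})$. By a change of variables,
\[
J(u^\theta)=\int_0^\infty e^{-\gamma\tau}\theta\,r(y,u)\,dt,\qquad y'=\theta f(y,u),\quad y(0)=x.
\]
We also allow finitely many \emph{fees} $c_i\ge0$, attached to times $s_i\in[0,\infty)$, and set
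\[
\mathcal J(\theta):=J(u^\theta)-\sum_ic_ie^{-\gamma\tau(s_i)}.
\]
We call $u$ \emph{well timed} for these fees if $\mathcal J(\theta)\le\mathcal J(1)$ for every speed $\theta$. For instance, an optimal control is well timed with no fees.

\begin{proposition}\label{prop:time}
Let $u$ be well timed. The following hold with constants independent of $x$, $u$ and the fees.
\begin{enumerate}
\item[(i)] If $\kappa=1$, there is a measurable function $H$ with $|H|\le Cf^*$ such that every speed satisfies
\[
\mathcal J(1)-\mathcal J(\theta)\le C\sup_t\Big|\int_0^tv\,(\bar f,H)\,ds\Big|.
\]
\item[(ii)] If $\kappa=2$, there is a measurable $G:[0,\infty)\to\R^n$ with $|G|\le C$ and the following property. Let $\omega,h\in(0,1]$ and $K\ge1$. If a speed satisfies
\[
|\tau(t)-t|\le h,\qquad\Big|\int_0^tv\bar f\,ds\Big|\le K\omega h,\qquad\Big|\int_0^tvG\,ds\Big|\le Kh\qquad\text{for all }t,
\]
then $\mathcal J(1)-\mathcal J(\theta)\le CK^2\omega h^2$.
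\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an expansion.} Let
\[
q(t):=\int_t^\infty e^{-\gamma(s-t)}\bar r(s)\,ds-\sum_{s_i\ge t}c_ie^{-\gamma(s_i-t)}.
\]
Then $q$ is bounded, $q(0)=\mathcal J(1)$, $q'=\gamma q-\bar r$ between the times $s_i$, and $q$ jumps by $c_i$ just after $s_i$.

If $\kappa=1$, put $p=G=0$. If $\kappa=2$, then $f$ is $C^{1,1}$ and $r$ is semiconvex in the state, uniformly in the action. Let $A(t):=D_xf(x(t),u(t))$, and let $\rho(t)$ be the subgradient of least norm of $r(\cdot,u(t))$ at $x(t)$. Both are measurable, with $|A|\le\lambda<\gamma$ and $|\rho|\le C$. Hence the equation
\[
p'=-G,\qquad G:=A^{\mathsf T}p+\rho-\gamma p,
\]
has a solution on $[0,\infty)$ with $|p|+|G|\le C$. In both cases set
\[
H:=\bar r+p\cdot\bar f-\gamma q,\qquad\xi:=y-x(\cdot),\qquad Y(t):=\int_0^tv\bar f\,ds,\qquad U(t):=\int_0^tvG\,ds.
\]

The function $e^{-\gamma\tau}(q+p\cdot\xi)$ equals $\mathcal J(1)$ at $t=0$ and tends to $0$ at infinity. Its jumps are exactly the discounted fees in $\mathcal J(\theta)$. Integrating its derivative gives
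\begin{align}
\mathcal J(\theta)-\mathcal J(1)&=\int_0^\infty e^{-\gamma\tau}\Big(vH-G\cdot\xi+\theta\big[r(y,u)-\bar r+p\cdot(f(y,u)-\bar f)-\gamma p\cdot\xi\big]\Big)dt\notag\\
&\ge\int_0^\infty e^{-\gamma\tau}\big(vH+vG\cdot\xi-C\theta|\xi|^\kappa\big)dt,\label{eq:exp}
\end{align}
because the square bracket is at least $G\cdot\xi-C|\xi|^\kappa$. We can write $\xi'$ either as $f(y,u)-\bar f+vf(y,u)$ or as $\theta(f(y,u)-\bar f)+v\bar f$. With Gronwall's inequality, these give
\begin{gather}
|\xi(t)|\le\int_0^te^{\lambda(t-s)}|v|f^*\,ds,\label{eq:xi1}\\
|(\xi-Y)'|\le\lambda\theta|\xi|,\qquad|\xi(t)|\le e^{\lambda\tau(t)}\sup|Y|.\label{eq:xi2}
\end{gather}

\emph{Step 2: proof of (i).} Apply \eqref{eq:exp} and \eqref{eq:xi1} to the speed $1+\varepsilon v$, where $v\in\mathcal V$ is arbitrary. The left side of \eqref{eq:exp} is nonpositive. Dividing by $\varepsilon\downarrow0$, we obtain $\int e^{-\gamma t}vH\le C\int e^{-\gamma t}|v|f^*$. Hence $|H|\le Cf^*$, after a change of $H$ on a null set. For a general speed,
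\[
\int_0^\infty e^{-\gamma\tau}vH\,dt=\gamma\int_0^\infty\theta e^{-\gamma\tau}\Big(\int_0^tvH\,ds\Big)dt,\qquad\int_0^\infty\theta e^{-\gamma\tau}|\xi|\,dt\le\frac{\sup|Y|}{\gamma-\lambda}.
\]
Inserting these in \eqref{eq:exp} proves (i).

\emph{Step 3: proof of (ii).} For the speed $1+\varepsilon v$, the last two terms in \eqref{eq:exp} contribute $O(\varepsilon^2)$, by \eqref{eq:xi1} and $\gamma>2\lambda$. Therefore $H=0$ almost everywhere.

Now let $\theta$ be any speed with $|\tau-t|\le1$. In \eqref{eq:exp} replace $e^{-\gamma\tau}$ by $e^{-\gamma t}$, write $vG\cdot\xi=U'\cdot Y+U'\cdot(\xi-Y)$, and integrate the last term by parts using \eqref{eq:xi2}. With $S(v):=\int_0^\infty e^{-\gamma t}Y\cdot U'\,dt$, we find
\begin{equation}\label{eq:exp2}
\mathcal J(\theta)-\mathcal J(1)\ge S(v)-C\int_0^\infty e^{-\gamma t}\Big((1+\theta)|U|(|\xi|+|Y|)+\theta|\xi|^2+|\tau-t||v||\xi|\Big)dt.
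\end{equation}

We first use \eqref{eq:exp2} for $1+\varepsilon v$, with $Y$ and $U$ still denoting the functions associated with $v$. By \eqref{eq:xi2}, $|\xi(t)|\le\varepsilon|Y(t)|+\lambda(1+O(\varepsilon))\int_0^t|\xi|$. The operator $Z\mapsto\int_0^tZ$ has norm at most $2/\gamma$ for $\|\cdot\|_\gamma$, and $2\lambda<\gamma$. So $\|\xi\|_\gamma\le C\varepsilon\|Y\|_\gamma$ for small $\varepsilon$. The last term in \eqref{eq:exp2} contributes $O(\varepsilon^3)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
\[
S(v)\le C\|Y\|_\gamma(\|Y\|_\gamma+\|U\|_\gamma)\le C\big(\omega^{-1}\|Y\|_\gamma^2+\omega\|U\|_\gamma^2\big)\qquad\text{for all }v\in\mathcal V.
\]
Lemma~\ref{lem:quad}, with $V=(\omega^{-1/2}\bar f,\omega^{1/2}G)$ and $B(z_1,z_2)=(z_2,0)$, now yields
\[
|S(v)|\le C\big(\omega^{-1}\sup|Y|^2+\omega\sup|U|^2\big)\qquad\text{for all }v\in\mathcal V.
\]
For a speed as in (ii), the right side is at most $CK^2\omega h^2$. So is the integral in \eqref{eq:exp2}, since $|\xi|\le K\omega he^{\lambda\tau}$ and $\int_0^\infty(1+\theta)e^{-(\gamma-2\lambda)\tau}dt\le C$.
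\end{proof}

\subsection{Choice of the speed}
We next construct speeds that concentrate near a sparse set of times and keep the integrals in Proposition~\ref{prop:time} small. Let $\mu=w(t)\,dt$, where either $w\equiv1$ or $w\ge0$ is a step function with bounded support. Given $h>0$, cut $\{w>0\}$ from left to right into sets $E_0,E_1,\dots$ with $\mu(E_k)=h$. The last set, if there is one, may have smaller positive measure.

\begin{lemma}\label{lem:sample}
Let $u$ be a control, let $\Phi:\{w>0\}\to\R^d$ be measurable with $|\Phi|\le K$, and let $g\ge0$ be $\mu$-integrable. There are points $t_k\in E_k$, outside any prescribed null set, and speeds $\theta_1,\theta_2,\dots$ such that:
\begin{enumerate}
\item[(a)] $\sum_k\mu(E_k)g(t_k)\le\int g\,d\mu$.
\item[(b)] $\theta_N=1$ outside $\bigcup_{k<N}E_k$. For $k<N$ we have $\int_{E_k}\theta_N\,d\mu=\mu(E_k)$, and $\theta_N$ vanishes at $t\in E_k$ unless $|t-t_k|+|u(t)-u(t_k)|<1/N$.
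\item[(c)] $|\int_0^t(\theta_N-1)\Phi\,d\mu|\le((2d+2)K+1)h$ for all $t$ and $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete from $E_k$ the prescribed null set. Delete also the null set of those $t$ for which $(t,u(t),\Phi(t))$ lies outside the essential range of this map on $E_k$. The mean of an integrable function with values in a finite-dimensional space lies in the convex hull of its values. Hence $E_k$ carries a finitely supported positive measure $\mu_k$ of mass $\mu(E_k)$ that gives $\Phi$ and $g$ the same integrals as $\mu|_{E_k}$.

We modify these measures in stages $j=0,1,\dots$. Suppose that at stage $j$ more than $d$ of $\mu_0,\dots,\mu_j$ are not point masses. By counting dimensions, some nonzero variation of their weights preserves each total mass and the vector $\sum_{k\le j}\int\Phi\,d\mu_k$. Choose its sign so that $\sum_{k\le j}\int g\,d\mu_k$ does not increase, and follow it until a weight vanishes. Repeat until at most $d$ of these measures are not point masses.

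Supports only shrink, so the support of each $\mu_k$ is eventually constant. Let $t_k$ minimize $g$ on this final support. Comparison with a sufficiently late stage bounds each partial sum in (a) by $\int g\,d\mu$. At the end of stage $j$, all but at most $d$ of $\mu_0,\dots,\mu_j$ equal $\mu(E_k)\delta_{t_k}$. Thus
\[
\Big|\sum_{k\le j}\Big(\mu(E_k)\Phi(t_k)-\int_{E_k}\Phi\,d\mu\Big)\Big|\le2dKh.
\]
For $k<N$, the set
\[
E_k^N:=\{t\in E_k:|t-t_k|+|u(t)-u(t_k)|+|\Phi(t)-\Phi(t_k)|<1/N\}
\]
has positive measure. Put $\theta_N:=\mu(E_k)\mu(E_k^N)^{-1}\mathbf 1_{E_k^N}$ on these $E_k$, and $\theta_N:=1$ elsewhere. Then (b) holds. In (c), replacing $\Phi$ by $\Phi(t_k)$ on the sets $E_k^N$ costs at most $h$ in total, and the one set $E_k$ that is cut by $t$ contributes at most $2Kh$.
\end{proof}

If $w$ takes only the values $0$ and $1$, then (b) implies that the clock of $\theta_N$ satisfies $|\tau(t)-t|\le h$.

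\section{Rate of convergence of $Q^L(x,a)$ to $Q(x)$}\label{sec:rate}

\subsection{Rate of convergence for decaying data}
We begin with Assumption 4.6 of \cite{CK}. For bounded data it takes the following form.

\begin{assumption}\label{ass:decay}
For some $\sigma>0$, we have $|f(x,a)|+|r(x,a)|\le C(1+|a|)^{-\sigma}$.
\end{assumption}

The idea is to charge each piece of a step control for the trip from the origin to its value and back. Large actions are expensive to reach, but they move the state slowly and can be held for longer. We therefore treat each dyadic range of $|a|$ on its own time scale.

\begin{theorem}\label{thm:decay}
Let the problem have order $\kappa$ and satisfy Assumption~\ref{ass:decay}. For all $(x,a)$ and $L\ge2$,
\[
0\le Q(x)-Q^L(x,a)\le C\Big(\epsilon_L+\frac{|a|}L\Big),\qquad
\epsilon_L:=\begin{cases}L^{-\min\{\sigma,1/2\}},&\kappa=1,\\ L^{-\min\{\sigma,2/3\}},&\kappa=2,\ \sigma\ne2/3,\\ L^{-2/3}(\log L)^{1/3},&\kappa=2,\ \sigma=2/3.\end{cases}
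\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic} we may take $a=0$. Decreasing $\sigma$ without changing $\epsilon_L$, we may assume that $\sigma\le1/2$ if $\kappa=1$, and that $\sigma\le3/4$ if $\kappa=2$.

\emph{Step 1: the cost of following a step control.} Fix a list $a_1,\dots,a_I\in\R^m$. Let $\mathcal U$ be the family of controls that equal $a_i$ on the piece $[s_i,s_{i+1})$, indexed by the compact set of switching times $0=s_1\le\dots\le s_I\le s_{I+1}=\infty$. Let $R_i$ be the largest power of two not exceeding $\min\{1+|a_i|,L\}$, and put
\[
c_i:=\frac{R_i^{1-\sigma}}L\le L^{-\sigma},\qquad F(u):=\sum_{i:\,s_i<s_{i+1}}c_ie^{-\gamma s_i}.
\]
For $u\in\mathcal U$, define $b$ on the $i$th piece by
\[
b(t):=\frac{a_i}{|a_i|}\min\{|a_i|,\,L(t-s_i),\,L(s_{i+1}-t)\},
\]
with $b=0$ if $a_i=0$. This control is $L$-Lipschitz and starts at $0$. Since $|b|\le|u|$, we have $D(b,u)\le C(1+|b|)^{-\sigma}\mathbf 1_{\{b\ne u\}}$. So the $i$th piece contributes at most
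\[
Ce^{-\gamma s_i}\int_0^{|a_i|/L}e^{-\gamma s}(1+Ls)^{-\sigma}ds\le Cc_ie^{-\gamma s_i}
\]
to the integral in Lemma~\ref{lem:basic}. Therefore
\begin{equation}\label{eq:follow}
Q^L(x,0)\ge J(u)-CF(u)\qquad\text{for all }u\in\mathcal U.
\end{equation}

As functions of the switching times, $J$ is continuous and $F$ is bounded and lower semicontinuous. For $\nu\in[0,1]$, let $u_\nu$ attain
\[
M(\nu):=\max_{\mathcal U}\,(J-\nu F).
\]
A time change of $u_\nu$ again belongs to $\mathcal U$, with switching times $\tau(s_i)$, and it creates no new pieces. Hence $u_\nu$ is well timed for the fees $\nu c_i$ attached to the starting times of its nonempty pieces. We will prove
\begin{equation}\label{eq:goal}
Q^L(x,0)\ge M(0)-C\epsilon_L
\end{equation}
with $C$ independent of the list. The supremum of $M(0)$ over all lists is $Q(x)$, so this suffices.

Below we use Lemma~\ref{lem:sample} with $g=0$ and with $w$ constant on each piece. We take the $t_k$ different from the switching times, and $\theta=\theta_N$ with $N$ large. By (b), a piece $P$ on which $w>0$ then receives the new length
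\begin{equation}\label{eq:length}
\int_P\theta\,dt=\frac1{w|_P}\sum_{t_k\in P}\mu(E_k).
\end{equation}

\emph{Step 2: the case $\kappa=1$.} Take $u=u_0$ and $h=L^{-\sigma}$. Let $w=R_i^{-\sigma}$ on each bounded piece and $w=0$ on the unbounded one. The function $\Phi=(\bar f,H)/w$ is bounded by $C$. Lemma~\ref{lem:sample}(c) and Proposition~\ref{prop:time}(i) give $J(u^\theta)\ge M(0)-Ch$.

By \eqref{eq:length}, each nonempty piece of $u^\theta$, with at most one exception, has length at least $\ell_i:=(R_i/L)^\sigma\le1$. Since $\sigma\le1/2$, we have $c_i=h(R_i/L)^{1-\sigma}\le h\ell_i$. Hence
\[
F(u^\theta)\le h+he^\gamma\int_0^\infty e^{-\gamma t}dt\le Ch,
\]
and \eqref{eq:follow} gives \eqref{eq:goal}.

\emph{Step 3: the case $\kappa=2$.} Take $u=u_\nu$ with $0<\nu\le1$. For a dyadic $R\in[1,L]$, let $E^R$ be the union of the bounded pieces with $R_i=R$, and let $F_R$ be their contribution to $F(u)$. Put $T_R:=\gamma\int_{E^R}e^{-\gamma t}dt$, so that $\sum_RT_R\le1$.

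Suppose that $E^R$ is nonempty, and let $h\in(0,1]$. Apply Lemma~\ref{lem:sample} with $w=\mathbf 1_{E^R}$ and $\Phi=(R^\sigma\bar f,G)$. Proposition~\ref{prop:time}(ii), with $\omega=R^{-\sigma}$, gives
\[
\mathcal J(\theta)\ge M(\nu)-CR^{-\sigma}h^2.
\]
The pieces of $E^R$ that contain no $t_k$ disappear from $u^\theta$, although $\mathcal J(\theta)$ still charges their fees. Let $F_R'$ be their contribution to $F_R$. Since $\tau(s_i)\le s_i+1$,
\[
M(\nu)\ge J(u^\theta)-\nu F(u^\theta)\ge\mathcal J(\theta)+\nu e^{-\gamma}F_R'.
\]
Thus $F_R'\le C\nu^{-1}R^{-\sigma}h^2$.

To each remaining piece $[s_i,s_{i+1})$ of $E^R$, assign the least $k$ for which it contains $t_k$. Different pieces receive different indices. If $k\ge2$, then $s_i>t_{k-1}\ge\sup E_{k-2}$, so $e^{-\gamma s_i}\le h^{-1}\int_{E_{k-2}}e^{-\gamma t}dt$. Altogether,
\[
F_R\le\frac{CR^{-\sigma}h^2}\nu+\frac{R^{1-\sigma}}L\Big(2+\frac{T_R}{\gamma h}\Big).
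\]
Choose $h=(\nu T_RR/L)^{1/3}\le1$ and sum over $R$. The unbounded piece adds at most $L^{-\sigma}$. By H\"older's inequality,
\begin{align*}
F(u_\nu)&\le CL^{-\sigma}+C\nu^{-1/3}L^{-2/3}\sum_RR^{2/3-\sigma}T_R^{2/3}\\
&\le CL^{-\sigma}+C\nu^{-1/3}L^{-2/3}\Big(\sum_RR^{2-3\sigma}\Big)^{1/3}\le C\nu^{-1/3}\epsilon_L.
\end{align*}
The function $M$ is convex and Lipschitz, and $M'(\nu)=-F(u_\nu)$ almost everywhere. Since $\nu^{-1/3}$ is integrable, $M(0)-M(1)\le C\epsilon_L$. Applying \eqref{eq:follow} to $u_1$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Rate of convergence for a regular optimal control}
We now drop the decay and keep only the regularity required in Assumption 4.7 of \cite{CK}.

\begin{assumption}\label{ass:beta}
For the given $x$ there is a locally integrable optimal control $u$ whose odd extension $\tilde u$ satisfies, for some $\beta>0$ and $\varepsilon_0\in(0,1]$,
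\[
\|\tilde u-\tilde u*\eta^\varepsilon\|_{L^2(\R)}\le C\varepsilon^\beta\qquad\text{for }0<\varepsilon\le\varepsilon_0.
\]
\end{assumption}

For example, an optimal control of finite total variation satisfies this with $\beta=1/2$. In this subsection the constants may depend on $u$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:modulus}
If Assumption~\ref{ass:beta} holds with $\beta\le1/2$, then $\|\tilde u(\cdot+s)-\tilde u\|_\gamma\le C|s|^\beta$ for $|s|\le1$.
\end{lemma}

An $L$-Lipschitz control can follow a jump of size $d$ at a cost of order $d^2/L$. We use part (a) of Lemma~\ref{lem:sample} to select values of $u$ whose squared jumps have a small sum.

\begin{theorem}\label{thm:beta}
Let the problem have order $\kappa$, let Assumption~\ref{ass:beta} hold at $x$, and put $\bar\beta=\min\{\beta,1/2\}$. For all $a$ and $L\ge2$,
\[
0\le Q(x)-Q^L(x,a)\le C\Big(L^{-\kappa/(\kappa+1-2\bar\beta)}+\frac{|a|}L\Big).
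\]
In particular, the gap is $O(1/L)$ whenever $\beta\ge1/2$.
\end{theorem}

\begin{proof}
We may assume that $a=0$ and $\beta\le1/2$. Put $h:=2L^{-1/(\kappa+1-2\beta)}$, so that $Lh\ge2$. Since the gap is bounded, we may also assume that $h\le1/2$. Define
\[
g_0(t):=\frac1h\int_{-2h}^{2h}|\tilde u(t+s)-u(t)|^2ds,\qquad g(t):=e^{-\gamma t}g_0(t).
\]
Lemma~\ref{lem:modulus} gives $\int_0^\infty g\le Ch^{2\beta}$.

The control $u$ is well timed with no fees. Apply Lemma~\ref{lem:sample} with $w\equiv1$, taking $\Phi=(\bar f,H)$ if $\kappa=1$ and $\Phi=(\bar f,G)$ if $\kappa=2$. Let $u_h:=u(t_k)$ on $E_k=[kh,(k+1)h)$. By (b), $|u^{\theta_N}-u_h|\le1/N$ almost everywhere on $[0,Nh]$, so $J(u^{\theta_N})\to J(u_h)$. Hence (c) and Proposition~\ref{prop:time}, with $\omega=1$, give
\begin{equation}\label{eq:uh}
J(u_h)\ge Q(x)-Ch^\kappa.
\end{equation}

Let $d_0:=|u(t_0)|$ and $d_k:=|u(t_k)-u(t_{k-1})|$ be the sizes of the jumps of $u_h$, starting from $0$. As $\tilde u$ has mean zero on $[-h,h]$, Jensen's inequality gives $d_0^2\le g_0(t_0)$. For $k\ge1$, comparing both values with $u(s)$ and averaging over $s\in E_k$ gives $d_k^2\le2g_0(t_k)+2g_0(t_{k-1})$. By (a),
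\begin{equation}\label{eq:jumps}
\sum_{k\ge0}e^{-\gamma kh}d_k^2\le Ch^{2\beta-1}.
\end{equation}

Write $u_h=z_1+z_2$, where $z_1$ accumulates the jumps with $d_k\le1$ and $z_2$ the others. For $j=1,2$, let $b_j$ start at $0$ and move straight towards $z_j(t)$ at speed $L/2$ whenever $b_j(t)\ne z_j(t)$. A small jump is completed in time $2d_k/L\le h$, and so
\[
\int_0^\infty e^{-\gamma t}|b_1-z_1|\,dt\le\frac1L\sum_{d_k\le1}e^{-\gamma kh}d_k^2.
\]
The nonnegative function $e^{-\gamma t}|b_2-z_2|$ rises by at most $e^{-\gamma kh}d_k$ at a large jump. While it is positive, it falls at rate at least $Le^{-\gamma t}/2$. Thus
\[
\int_0^\infty e^{-\gamma t}\mathbf 1_{\{b_2\ne z_2\}}\,dt\le\frac2L\sum_{d_k>1}e^{-\gamma kh}d_k\le\frac2L\sum_{d_k>1}e^{-\gamma kh}d_k^2.
\]
The control $b=b_1+b_2$ is $L$-Lipschitz, starts at $0$, and satisfies $D(b,u_h)\le C(|b_1-z_1|+\mathbf 1_{\{b_2\ne z_2\}})$. Lemma~\ref{lem:basic}, \eqref{eq:uh} and \eqref{eq:jumps} now give
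\[
Q(x)-Q^L(x,0)\le C\big(h^\kappa+h^{2\beta-1}/L\big)\le Ch^\kappa.\qedhere
\]
\end{proof}

\begin{remark}
The value functions $Q_p^L$ of \cite[Section 5]{CK}, in which $u'$ is constrained in the $\ell_p$ norm, satisfy $Q^{L/\sqrt m}\le Q_p^L\le Q^{\sqrt mL}$. So all our upper and lower bounds hold for every $p\in[1,\infty]$, with constants that also depend on $m$.
\end{remark}

\section{Optimality of the rates}\label{sec:sharp}

\subsection{Decaying data}
The orders $L^{-\sigma}$, $L^{-\kappa/(\kappa+1)}$ and $L^{-2/3}(\log L)^{1/3}$ have different causes, so we give one example for each.

\begin{theorem}\label{thm:sharp1}
For every $\kappa\in\{1,2\}$ and $\sigma>0$, there is a problem of order $\kappa$ satisfying Assumption~\ref{ass:decay} such that $\sup_x(Q(x)-Q^L(x,0))\ge c\,\epsilon_L$ for all large $L$.
\end{theorem}

\begin{proof}
We take $m=1$ and $\gamma=1$.

\emph{Example 1: escape to infinity.} Let $f=0$ and $r=-(1+a^2)^{-\sigma/2}$. Then $Q=0$, while
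\[
Q^L(x,0)=-\int_0^\infty e^{-t}(1+L^2t^2)^{-\sigma/2}dt\le-cL^{-\sigma}.
\]

\emph{Example 2: chattering.} Let $n=1$ and $A=\{1/2\le|a|\le3/2\}$. Choose $f=f(a)$ smooth and compactly supported, with $f=\sgn a$ on $A$. Let $r=\psi(a)e^{-|x|^\kappa}$, where $0\le\psi\le1$ is smooth, is supported in $A$, and satisfies $\psi(\pm1)=1$. Fast switching between $\pm1$ shows that $Q(0)=1$.

Consider an $L$-Lipschitz control on a time interval of length $h=L^{-1/(\kappa+1)}$. If it stays in $A$, the state moves with constant velocity $\pm1$, and $\int(1-r)\,dt\ge ch^{\kappa+1}$. Otherwise $\psi\le1/2$ for a time at least $c/L=ch^{\kappa+1}$, and the same bound holds. Summing over disjoint intervals in $[0,1]$ gives $Q(0)-Q^L(0,0)\ge cL^{-\kappa/(\kappa+1)}$.

\emph{Example 3: the case $\kappa=2$, $\sigma=2/3$.} We first construct, for each large $L$, a problem with $n=1$ whose constants do not depend on $L$. Set
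\[
\delta:=\frac1{\log L},\quad x_0:=\delta L^{-1/3},\quad x_1:=\delta L^{-1/6},\quad\Lambda:=L^{1/3}\delta^{1/6},\quad P(x):=\frac{x^{1+\delta}}{1+\delta}.
\]
Note that $x_0^\delta\ge c$ and $\Lambda\sqrt{x_0}\to\infty$. For $|a|\ge1$, let
\[
f:=|a|^{-2/3},\qquad z:=\delta f,\qquad B:=f\cdot\Big(\sgn(a)\sin\big(\Lambda\sqrt{\min\{z,x_1\}}\big)\Big)_+,\qquad r:=P(z)-P'(z)f-B.
\]
For $a=0$, let $f:=0$ and $r:=P(x_1)+P'(x_1)(x-x_1)\chi(x-x_1)$. Here $0\le\chi\le1$ is a fixed smooth, compactly supported function equal to $1$ on $[-1,1]$. On $[-1,0]$ and $[0,1]$, interpolate $f$ and $r$ linearly in $a$.

These data are uniformly bounded and uniformly $C^2$ in $x$, with $\lambda=0$, and $|r|\le2|a|^{-2/3}$ for $|a|\ge1$. They are also uniformly Lipschitz in $a$. Indeed, $P(z)-P'(z)f$ has derivative $-z^\delta$ with respect to $f$. The argument of the sine varies only for $|a|\ge L^{1/4}$, and there its derivative is at most $\Lambda\sqrt{x_1}/|a|\le1$ in absolute value.

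For $x>0$ put $\Gamma(x,a):=P(x)-P'(x)f-r$. Since $P$ is convex, $\Gamma(x,0)\ge0$, with equality at $x_1$. For $|a|\ge1$,
\begin{equation}\label{eq:gap}
\Gamma(x,a)=\int_z^xs^{\delta-1}(s-z)\,ds+B\ge\frac12\max\{x,z\}^{\delta-1}(x-z)^2+B.
\end{equation}
By interpolation, $\Gamma\ge0$ for all $a$. Trajectories are nondecreasing and grow at most linearly. So from the initial state $x_0$, every control satisfies
\[
P(x_0)-J(u)=\int_0^\infty e^{-t}\Gamma(x(t),u(t))\,dt.
\]
We can keep $\Gamma=0$ by choosing $z=x(t)$, with a sign of $a$ for which $B=0$, until $x_1$ is reached, and $a=0$ afterwards. Thus $Q(x_0)=P(x_0)$.

Now let $u$ be $L$-Lipschitz. Suppose first that $x(1)<x_1/2$. Then $\int_0^1\delta f/x\,dt\le\delta\log(x_1/x_0)=1/6$, so $\delta f\le x/2$ on a subset of $[0,1]$ of measure at least $2/3$. On this subset $\Gamma\ge cx_0$. For $|a|\ge1$ this follows from \eqref{eq:gap}. For $|a|<1$ it follows from $\Gamma(x,0)\ge c\delta x_1$ and $\Gamma(x,\pm1)\ge c\delta$. The loss is then at least $cL^{-1/3}/\log L$, which is more than we need.

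Suppose next that $x(1)\ge x_1/2$. Before time $1$ the state crosses every cell
\[
\{x:2\pi k\le\Lambda\sqrt x\le2\pi(k+1)\}\subset[x_0,x_1/2],\qquad k\in\mathbb N.
\]
Such a cell contains two intervals, each of length at least $ck/\Lambda^2$, on which $\sin(\Lambda\sqrt x)\ge\sqrt3/2$ and $\sin(\Lambda\sqrt x)\le-\sqrt3/2$ respectively. For $x$ in one of them, call $a$ \emph{matched} if $|a|\ge1$, $\Lambda|\sqrt z-\sqrt x|\le\pi/6$ and $B=0$. Matched actions are negative on the first interval and positive on the second.

Every unmatched action satisfies $\Gamma\ge c\delta k^{-2}f$. To see this, let $|a|\ge1$. Then either $|x-z|\ge ck^{-1}\max\{x,z\}$ or $B\ge f/2$, and \eqref{eq:gap} applies. The case $|a|<1$ follows by interpolation, as $\pm1$ are unmatched. Since $x'=f$, crossing one of the two intervals without using a matched action costs
\[
\int\Gamma\,dt\ge\frac{c\delta}{k^2}\cdot\frac k{\Lambda^2}=\frac ck\Big(\frac\delta L\Big)^{2/3}.
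\]
If instead a matched action is used in both intervals, then $u$ passes from some $-R$ to a positive value while the state is in the cell. Here $\Lambda\sqrt\delta R^{-1/3}$ is comparable to $k$. On $[-R,-R/2]$ we have $z\le x_1$. The argument of the sine increases there by at least $ck$, and its derivative varies by a bounded factor. So $B\ge R^{-2/3}/2$ on a fixed proportion of this interval. Because $u$ is $L$-Lipschitz, the passage costs
\[
\int\Gamma\,dt\ge\frac{cR^{1/3}}L\ge\frac ck\Big(\frac\delta L\Big)^{2/3}.
\]
The sum of $1/k$ over the cells is at least $c\log(x_1/x_0)\ge c\log L$. In all cases, therefore,
\[
Q(x_0)-Q^L(x_0,0)\ge cL^{-2/3}(\log L)^{1/3}.
\]

To obtain a single problem, write $(f_j,r_j)$ for the data just built with a large integer $L=j$. Add a state variable $y$ with $y'=0$, and use the data $\sum_j\psi(y/K-j)(f_j,r_j)$. Here $\psi$ is a smooth bump supported in $(-1/2,1/2)$ with $\psi(0)=1$, and $K$ is so large that $2\lambda<1$. For a given $L$, take $j=\lceil L\rceil$ and $y=Kj$, and use $Q^L\le Q^j$.
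\end{proof}

\subsection{Regular optimal controls}
In the next example the optimal control runs along a snowflake curve, so that a Lipschitz control has to cut corners. We use Assouad's theorem \cite{As}: if $(X,d)$ is a doubling metric space and $0<\beta<1$, then $(X,d^\beta)$ has a bi-Lipschitz embedding into some $\R^N$.

\begin{theorem}\label{thm:sharp2}
For every $\kappa\in\{1,2\}$ and $\beta>0$, there are a problem of order $\kappa$ and a point $(x,a)$ such that Assumption~\ref{ass:beta} holds at $x$ and
\[
Q(x)-Q^L(x,a)\ge cL^{-\kappa/(\kappa+1-2\bar\beta)}\qquad\text{for all large }L.
\]
Moreover, Assumption~\ref{ass:decay} holds for every $\sigma$, we have $\gamma>2\|f\|_{\mathrm{Lip}}+1$, and $p\cdot f+r$ has a unique maximizing action, which depends continuously on the state and on $p\in\R^n$.
\end{theorem}

\begin{proof}
If $\beta>1/2$, take $f=0$ and $r=e^{-a^2}$. The optimal control is $u\equiv0$, and starting from $a=1$ loses at least $c/L$.

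Let $\beta\le1/2$. Assouad's theorem gives a map $g$ from the unit circle of $\mathbb C$ to some $\R^N$ such that $|g(\zeta)-g(\zeta')|$ is comparable to $|\zeta-\zeta'|^\beta$. Let $\Sigma\subset\mathbb C\times\R^N$ be its graph. Take $n=1$, and write actions as $a=(\phi,b)$ with $\phi\in\R$ and $b=(\zeta,b')\in\mathbb C\times\R^N$. Let $0\le\chi\le1$ be smooth, supported in $(-\pi,\pi)$, and equal to $1$ on $[-3\pi/4,3\pi/4]$. Define
\[
\Psi:=\chi(\phi)\,(1-\dist(b,\Sigma))_+\,e^{-|\zeta-e^{ix}|^\kappa},\qquad r:=\Psi\cos\phi,\qquad f:=r\cos x+\Psi\sin\phi,
\]
and fix $\gamma>2\|f\|_{\mathrm{Lip}}+1$. The problem has order $\kappa$, and its data have compact support in $a$.

We have $pf+r=\Psi\cdot((1+p\cos x)\cos\phi+p\sin\phi)$. The vector $(1+p\cos x,p)$ is nonzero, and its argument $\phi_0$ lies in $[-3\pi/4,3\pi/4]$. So the unique maximizer is $(\phi_0,e^{ix},g(e^{ix}))$.

Start from the state $0$, and let $X'=\cos X$ with $X(0)=0$. The control $u=(0,e^{iX},g(e^{iX}))$ has trajectory $X$ and reward $r\equiv1$. Hence it is optimal and $Q(0)=1/\gamma$. Since $0<X'\le2e^{-t}$, we have $|u(t+s)-u(t)|\le C(e^{-t}s)^\beta$ for $t\ge0$ and $0\le s\le1$. The jump of $\tilde u$ at $0$ adds only $O(|s|^{1/2})$ to $\|\tilde u(\cdot+s)-\tilde u\|_{L^2(\R)}$. This norm is thus $O(|s|^\beta)$, and Assumption~\ref{ass:beta} follows from Minkowski's inequality.

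Now consider an $L$-Lipschitz control with trajectory $x(\cdot)$. Its loss is $\int_0^\infty e^{-\gamma t}\ell\,dt$, where
\[
\ell:=1-r\ge c\min\{1,\ \phi^2+\dist(b,\Sigma)+|\zeta-e^{ix}|^\kappa\},\qquad|f-\cos x|\le C\sqrt\ell.
\]
We may assume that $\int_0^1\ell\,dt$ is below a small fixed constant. Since $X(1)>1/2$, Gronwall's inequality then gives $x(1)\ge1/2$. Put $h:=L^{-1/(\kappa+1-2\beta)}$, and let $s_k$ be the first time at which $x=3kh$. It suffices to show that
\begin{equation}\label{eq:cell}
\int_{s_k}^{s_{k+1}}\ell\,dt\ge ch^{\kappa+1}=\frac{ch^{2\beta}}L\qquad\text{whenever }3(k+1)h\le\frac12,
\end{equation}
because summing over $k$ gives a loss of at least $ch^\kappa$.

During $[s_k,s_{k+1}]$ the state spends a time at least $h/2$ in each of $[3kh,(3k+1)h]$ and $[(3k+2)h,(3k+3)h]$. Put $\Delta(t):=\dist(b(t),\Sigma)$. If $\Delta+|\zeta-e^{ix}|>h/8$ throughout one of these two sets of times, then \eqref{eq:cell} holds. Otherwise there are times $t'<t''$, one in each set, at which $\Delta+|\zeta-e^{ix}|\le h/8$. Points of $\Sigma$ nearest to $b(t')$ and to $b(t'')$ then have circle coordinates at distance at least $h/2$.

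The function $\Delta$ is $L$-Lipschitz. If it reaches $1$ on $[t',t'']$, then $\int_{t'}^{t''}\ell\,dt\ge c/L$ and we are done. If not, then $\ell\ge c\Delta$ on this interval. Fix $0<\varepsilon<h/8$ and define
\[
t_0:=t',\qquad d_j:=\Delta(t_j)+\varepsilon,\qquad t_{j+1}:=\min\{t_j+d_j/(2L),\,t''\},
\]
until $t_{M+1}=t''$. On $[t_j,t_{j+1}]$ we have $d_j/2\le\Delta+\varepsilon\le3d_j/2$. In particular $d_M\le h$. Points of $\Sigma$ nearest to $b(t_j)$ and $b(t_{j+1})$ are at distance at most $3d_j$, so their circle coordinates differ by at most $Cd_j^{1/\beta}$. Thus $h/2\le C\sum_{j\le M}d_j^{1/\beta}$. The term $j=M$ is $O(h^2)$ and can be absorbed. Since $1/\beta\ge2$,
\[
ch^{2\beta}\le\Big(\sum_{j<M}d_j^{1/\beta}\Big)^{2\beta}\le\sum_{j<M}d_j^2\le4L\int_{t'}^{t''}(\Delta+\varepsilon)\,dt.
\]
Letting $\varepsilon\to0$ proves \eqref{eq:cell}.
\end{proof}

\section{Discussions}\label{sec:dis}

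Theorems~\ref{thm:decay} and~\ref{thm:beta} tell how large $L$ must be for a prescribed bias $\varepsilon$. For a problem of order two with $\sigma>2/3$, a constant of order $\varepsilon^{-3/2}$ suffices and is necessary in the worst case. If an optimal control has finite total variation, $\varepsilon^{-1}$ suffices. Without either of the two assumptions there is no rate: replacing the reward in Example 1 by one that increases slowly to $0$ makes the convergence arbitrarily slow.

Two questions are not settled here. We have not treated discount factors $\gamma\le\kappa\lambda$. Also, the snowflake example is only Lipschitz in the action, which is all that the numbered assumptions of \cite{CK} require, and its action dimension depends on $\beta$. More smoothness in the action, or a unique maximizer combined with a low action dimension, might give a better exponent when $\beta<1/2$.

\section{Appendix}

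\subsection{Proof of Lemma~\ref{lem:modulus}}
Let $\varepsilon_j:=2^{-j}\varepsilon_0$ and $u_j:=\tilde u*\eta^{\varepsilon_j}*\eta^{\varepsilon_{j+1}}$. Then $\tilde u-u_j\to0$ in $L^2(\R)$, and
\[
u_j-u_{j-1}=(\tilde u*\eta^{\varepsilon_{j+1}}-\tilde u*\eta^{\varepsilon_{j-1}})*\eta^{\varepsilon_j}.
\]
This difference has $L^2$ norm at most $C\varepsilon_j^\beta$, and its derivative has $L^2$ norm at most $C\varepsilon_j^{\beta-1}$. Hence translation by $s$ changes $\tilde u-u_0$ in $L^2(\R)$ by at most
\[
C\sum_j\min\{\varepsilon_j^\beta,|s|\varepsilon_j^{\beta-1}\}\le C|s|^\beta.
\]
It remains to show that $u_0'$ grows at most polynomially. This needs an argument, because no growth condition was imposed on $u$.

Let $\varphi$ be a component of $u_0'$. It is even and continuous. By the Cauchy--Schwarz inequality, $|\varphi-\varphi*\eta^\varepsilon|\le C\varepsilon^\beta$ everywhere for $\varepsilon\le\varepsilon_0$. For $R\ge1$, let $\psi(t):=(R^2-t^2)^\beta$ on $[-R,R]$. Since $\beta\le1/2$,
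\[
\psi''(t)\le-2\beta R^2(R^2-t^2)^{\beta-2}.
\]
Given $|t|<R$, put $d:=R-|t|$ and $\varepsilon:=\varepsilon_0d/R\le d$. Then $\psi''\le-cR^\beta d^{\beta-2}$ on $(t-\varepsilon,t+\varepsilon)$, and so
\[
\psi(t)-\psi*\eta^\varepsilon(t)\ge c\varepsilon^2R^\beta d^{\beta-2}\ge cR^{2\beta-2}\varepsilon^\beta.
\]
Choose $K$ large, independently of $R$. Each of the functions $\pm\varphi-KR^{2-2\beta}\psi$ is then strictly smaller at $t$ than its average against $\eta^\varepsilon$. Its maximum on $[-R,R]$ is therefore attained at an endpoint. Comparing with the value at $0$ and using evenness, we get $|\varphi(\pm R)-\varphi(0)|\le KR^2$. Consequently $\|u_0(\cdot+s)-u_0\|_\gamma\le C|s|$ for $|s|\le1$, and the lemma follows. \qed

\end{document}
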